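# Optimal error bounds for the Fitzpatrick functions of a subdifferential operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex, lower semicontinuous, and proper function on a nonzero real Banach space. Bartz, Bauschke, Borwein, Reich, and Wang proved that the Fitzpatrick functions $F_n$ of $\partial f$ increase pointwise to $f\oplus f^*$. We replace this limit by an inequality that is optimal for each $n\ge2$. Normalize $f$ so that $\min f=f(0)=0$, and let $\lambda,\mu\in[0,1[$. Then $f(\lambda x)+f^*(\mu x^*)\le F_n(x,x^*)$ holds for all such $f$ and all $(x,x^*)$ if and only if $m^{-1}\big(\frac1{1-\lambda}\big)+m^{-1}\big(\frac1{1-\mu}\big)\le n-2$, where $m$ is the renewal function of the uniform distribution. It follows that the functions $F_n$ and their conjugates converge in the Attouch–Wets sense at the rate $O(1/n)$. On $\operatorname{dom}\partial f\times\operatorname{ran}\partial f$, the error is at most $(d^2+o(1))/(2n)$, where $d$ is an intrinsic distance on the graph of $\partial f$. This asymptotic bound is exact for every $f$ on the real line, and for twice continuously differentiable $f$ under a uniformity condition on the Hessian.

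**2000 Mathematics Subject Classification:** Primary 47H05; Secondary 26D15, 49J45, 52A41.

**Keywords:** Attouch–Wets convergence, convex function, Fenchel conjugate, Fitzpatrick function, renewal function, subdifferential operator.

## 1 Introduction

Our standing assumptions are that
$$X\text{ is a nonzero real Banach space,}\tag{1}$$
paired with its dual $X^*$ by $\langle\cdot,\cdot\rangle$, and that
$$f\in\Gamma(X),\tag{2}$$
where $\Gamma(X)$ is the set of convex, lower semicontinuous, and proper functions from $X$ to $]-\infty,+\infty]$. We write $(f\oplus f^*)(x,x^*)=f(x)+f^*(x^*)$. The question studied here is how well this function is approximated by the following functions, which were introduced in [3].

**Definition 1.1** *Let $A\colon X\to2^{X^*}$ have nonempty graph and let $n\in\{1,2,\ldots\}$. The* Fitzpatrick function of order $n$ *of $A$ is given by*
$$F_{A,n}(x,x^*)=\sup\Big(\sum_{i=0}^{n-1}\langle a_{i+1},a_i^*\rangle-\sum_{i=1}^{n-1}\langle a_i,a_i^*\rangle\Big),\tag{3}$$
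*where $a_0^*=x^*$, $a_n=x$, and the supremum runs over all* chains *$(a_1,a_1^*),\ldots,(a_{n-1},a_{n-1}^*)$ in $\operatorname{gra}A$. We abbreviate $F_{\partial f,n}$ to $F_n$.*

Thus $F_{A,1}=\langle\cdot,\cdot\rangle$, and $F_{A,2}$ is Fitzpatrick's original function [13]. Our starting point is [3, Theorem 3.5].

**Fact 1.2 (Bartz–Bauschke–Borwein–Reich–Wang)** *Pointwise on $X\times X^*$,*
$$F_1\le F_2\le\cdots\le F_n\to f\oplus f^*.\tag{4}$$
*On $X^*\times X$, the conjugates $F_n^*$ decrease to a convex function $h\ge f^*\oplus f$.*

The speed of convergence in (4) can be read off when $F_n$ is known in closed form; see [3, Section 4] and [4]. In particular, Yao [19, Theorem 3.10] showed that if $X$ is reflexive and $\partial f$ is a linear relation, then
$$F_n=\big(1-\tfrac1n\big)(f\oplus f^*)+\tfrac1n\langle\cdot,\cdot\rangle.\tag{5}$$
Operators with a unique convex representation, for which (4) is stationary from $F_2$ on, are studied in [1]. For general $f$, lower bounds for $F_2$ are due to Carlier [10] in Hilbert space, to Combettes and Mayrand [11] in reflexive spaces, and to Yang [18] in arbitrary Banach spaces. Bauschke, Singh, and Wang [6, Theorem 7.3] extended Carlier's bound to every $F_n$. These results estimate the excess of $F_n$ over the pairing. We are not aware of an earlier rate for the distance from $F_n$ to $f\oplus f^*$ that applies to every $f$.

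Such a rate cannot simply compare values at the same point. For $f=-\ln$, one has $F_n(0,-1)=n-1$ while $f(0)+f^*(-1)=+\infty$ [3, Example 4.1]. We shall instead move the point slightly. The required displacement is described by a classical function (see, e.g., [12]).

**Definition 1.3** *The* renewal function *$m$ of the uniform distribution vanishes on $]-\infty,0[$ and is the continuous solution on $[0,+\infty[$ of*
$$m(s)=1+\int_{s-1}^sm(u)\,du.\tag{6}$$
*For $\alpha\ge0$ and $n\in\{2,3,\ldots\}$, we set*
$$\lambda_\alpha=1-\frac1{m(\alpha)}\qquad\text{and}\qquad\varepsilon_n=\frac1{m(n/2-1)}.\tag{7}$$

We call $f$ *normalized* if $\min f=f(0)=0$. This can always be arranged by a translation and the subtraction of a continuous affine function. The five sections that follow contain these results.

① Section 2 shows that $F_n$ dominates lower Riemann sums along segments, even where $f$ has no subgradients.

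② Section 3 contains the main result (Theorem 3.3). For $n\ge2$ and $\alpha,\beta\ge0$, the estimate
$$f(\lambda_\alpha x)+f^*(\lambda_\beta x^*)\le F_n(x,x^*)\le f(x)+f^*(x^*)\tag{8}$$
holds for all normalized $f$ and all $(x,x^*)$ if and only if $\alpha+\beta\le n-2$. The best common factor on the left is therefore $1-\varepsilon_n$, and $\varepsilon_n\sim1/n$.

③ Section 4 constructs the functions that prove optimality.

④ Section 5 sharpens the second half of Fact 1.2. Both $(F_n)$ and $(F_n^*)$ converge in the Attouch–Wets sense at the rate $O(1/n)$. The function $h$ equals $f^*\oplus f$ on $\operatorname{ran}\partial f\times\operatorname{dom}\partial f$, but it may differ from it elsewhere.

⑤ Section 6 bounds the leading term of the error on $\operatorname{dom}\partial f\times\operatorname{ran}\partial f$ for every $f$. It determines this term when $X=\mathbb R$, and when $f$ is smooth and satisfies condition (35).

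For unexplained notation we refer to [20].

## 2 Chains and Riemann sums

For $w\in\Gamma(X)$, let $G_w=w\oplus w^*-\langle\cdot,\cdot\rangle\ge0$. This function vanishes exactly on $\operatorname{gra}\partial w$. On $\operatorname{dom}f\times\operatorname{dom}f^*$, let $E_n=f\oplus f^*-F_n$. We need two known results.

**Fact 2.1 (Rockafellar [16, Proposition 1])** *If $a^{**}\in\partial f^*(a^*)$, then there is a bounded net $(a_\nu,a_\nu^*)$ in $\operatorname{gra}\partial f$ such that $a_\nu\to a^{**}$ weak\* and $a_\nu^*\to a^*$ in norm.*

**Fact 2.2** *Let $b\in\operatorname{dom}f$ and $\eta>0$.*

(i) (See [20, Theorem 2.4.11].) *For every $v\in X$, $\ \sup\langle v,\partial_\eta f(b)\rangle=\inf_{\tau>0}\big(f(b+\tau v)-f(b)+\eta\big)/\tau\ge f'(b;v)$.*

(ii) (Brøndsted–Rockafellar [9].) *If $b^*\in\partial_{\eta^2}f(b)$, then some $(a,a^*)\in\operatorname{gra}\partial f$ satisfies $\|a-b\|\le\eta$ and $\|a^*-b^*\|\le\eta$.*

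The case $j=1$ of the first identity below is the recursion of [5, Proposition 2.13]. The case $n=2$ of the third is contained in [3, Theorem 5.7].

**Proposition 2.3** *Let $(x,x^*)\in X\times X^*$ and $j,k,n\in\{1,2,\ldots\}$.*

(i) *We have*
$$F_{j+k}(x,x^*)=\sup_{(a,a^*)\in\operatorname{gra}\partial f}\big(F_j(x,a^*)+F_k(a,x^*)-\langle a,a^*\rangle\big).\tag{9}$$

(ii) *Let $w\in\Gamma(X)$, and suppose that $G_w$ is finite at $(x,x^*)$ and on $\operatorname{gra}\partial f$. For each chain in $\operatorname{gra}\partial f$, the expression in (3) equals*
$$w(x)+w^*(x^*)+\sum_{i=1}^{n-1}G_w(a_i,a_i^*)-\sum_{i=0}^{n-1}G_w(a_{i+1},a_i^*).\tag{10}$$
*In particular, if $(x,x^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$, then, with the infimum taken over these chains,*
$$E_n(x,x^*)=\inf\sum_{i=0}^{n-1}G_f(a_{i+1},a_i^*).\tag{11}$$

(iii) *$F_{\partial f^*,n}(x^*,x)=F_n(x,x^*)$.*

*Proof.* (i): Split a chain at its $k$th point.

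(ii): Write each pairing in (3) as $w\oplus w^*-G_w$. For (11), take $w=f$.

(iii): Reversing the order of a chain shows that $F_{\partial f^*,n}(x^*,x)$ is the supremum of the expression in (3) over pairs $(a_i,a_i^*)\in X^{**}\times X^*$ with $a_i\in\partial f^*(a_i^*)$. These pairs include $\operatorname{gra}\partial f$. The pairing is continuous on bounded subsets of $X^{**}\times X^*$ for the product of the weak\* and norm topologies. By Fact 2.1, the two suprema agree. ■

**Remark 2.4** Take $(z,z^*)\in\operatorname{gra}\partial f$. The function $\tilde f(u)=f(z+u)-f(z)-\langle u,z^*\rangle$ is normalized, and $\operatorname{gra}\partial\tilde f=\operatorname{gra}\partial f-(z,z^*)$. The substitution
$$\widetilde H(u,u^*)=H(z+u,z^*+u^*)-\langle u,z^*\rangle-\langle z,u^*\rangle-\langle z,z^*\rangle\tag{12}$$
takes $f\oplus f^*$ to $\tilde f\oplus\tilde f^*$. It also takes $F_n$ to $F_{\partial\tilde f,n}$. Indeed, with $a_0=x$, the expression in (3) is $\langle x,x^*\rangle+\sum_{i=0}^{n-1}\langle a_{i+1}-a_i,a_i^*\rangle$, and this cyclic sum is translation invariant.

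If $f$ is normalized, then so is $f^*$, the functions $\tau\mapsto f(\tau x)$ and $\tau\mapsto f^*(\tau x^*)$ are nondecreasing on $[0,+\infty[$, and $F_2\ge0$.

The renorming in the next proof is an idea of Borwein [8].

**Lemma 2.5** *Let $b\in\operatorname{dom}f$, $(x,x^*)\in X\times X^*$, and $k\in\{1,2,\ldots\}$. For every real $\sigma<f'(b;x-b)$,*
$$F_{k+1}(x,x^*)\ge F_k(b,x^*)+\sigma.\tag{13}$$

*Proof.* Set $v=x-b$ and take $\eta\in\,]0,1[$. Fact 2.2(i) provides $b^*\in\partial_{\eta^2}f(b)$ with $s=\langle v,b^*\rangle>\sigma$. Apply Fact 2.2(ii) with the equivalent norm $|||u|||=\|u\|+|\langle u,b^*\rangle|$. We obtain $(a,a^*)\in\operatorname{gra}\partial f$ such that $|||a-b|||\le\eta$ and $|\langle u,a^*-b^*\rangle|\le\eta|||u|||$ for all $u\in X$. Hence
$$\begin{aligned}\langle x-a,a^*\rangle&=s+\langle b-a,b^*\rangle+\langle x-a,a^*-b^*\rangle\\&\ge s-\eta-\eta(\|v\|+|s|+\eta)\ \ge\ \sigma-\eta(|\sigma|+\|v\|+2),\end{aligned}$$
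because $s\mapsto s-\eta|s|$ is increasing. By (9), $F_{k+1}(x,x^*)\ge F_k(a,x^*)+\langle x-a,a^*\rangle$. Let $\eta\downarrow0$. Then $a\to b$, and the lower semicontinuity of $F_k(\cdot,x^*)$ gives (13). ■

**Corollary 2.6** *Suppose that $f$ is normalized. Let $x\in X$ and set $g(\tau)=f(\tau x)$. If $0\le\tau_1<\cdots<\tau_{k+1}=1$ and $g(\tau_k)<+\infty$, then*
$$F_{k+1}(x,0)\ge\sum_{i=1}^k(\tau_{i+1}-\tau_i)\,g_+'(\tau_i).\tag{14}$$

*Proof.* The right derivatives lie in $[0,+\infty]$. Lemma 2.5 yields $F_{i+1}(\tau_{i+1}x,0)\ge F_i(\tau_ix,0)+(\tau_{i+1}-\tau_i)g_+'(\tau_i)$, and $F_1(\tau_1x,0)=0$. ■

## 3 The main estimate

We first record the properties of $m$ that will be used.

**Lemma 3.1** *On $[0,+\infty[$, the function $m$ is strictly increasing and bi-Lipschitz, $m(0)=1$, and*
$$2s+\tfrac35<m(s)\le2s+1,\qquad m'(s)=m(s)-m(s-1)\quad(s\ne0,1).\tag{15}$$
*Consequently, $\alpha\mapsto\lambda_\alpha$ is an increasing bijection from $[0,+\infty[$ onto $[0,1[$, and $\frac1{n-1}\le\varepsilon_n<\frac1{n-7/5}$.*

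*Proof.* The differential equation follows from (6), and it gives $m(s)=e^s$ on $[0,1]$. There $r(s)=m(s)-2s$ takes values in $[2-2\ln2,1]\subset\,]\frac35,1]$. For $s\ge1$, (6) reads $r(s)=\int_{s-1}^sr$. So there can be no first point at which $r$ reaches $\frac35$ or a given level above $1$. This proves the bounds on $m$, and these give $1\le m'\le e$. ■

The next proof averages (14) over a family of partitions, chosen so that every point of $[0,\lambda_\alpha]$ receives weight one. For a single node, this amounts to the density $1/(1-\tau)$ on $[0,1-1/e]$, whose mirror image is familiar from minimax regret pricing [7]. We use the convention $0\cdot(+\infty)=0$.

**Proposition 3.2** *Suppose that $f$ is normalized. Let $\alpha=j+\theta$, where $j\in\{0,1,\ldots\}$ and $\theta\in[0,1]$. Then for every $x\in X$,*
$$f(\lambda_\alpha x)\le(1-\theta)F_{j+1}(x,0)+\theta F_{j+2}(x,0).\tag{16}$$

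*Proof.* The right side is nonnegative, so we may assume that $\alpha>0$. Set $g(\tau)=f(\tau x)$ for $\tau\ge0$.

Suppose first that $g(T)=+\infty$ for some $T<1$. Then $g_+'$ is not bounded above on $\operatorname{dom}g$. Otherwise $g$ would be bounded there, $\operatorname{dom}g$ would be a compact interval by lower semicontinuity, and $g_+'$ would equal $+\infty$ at its right endpoint. By (14), $F_2(x,0)\ge(1-T)\sup_{\operatorname{dom}g}g_+'=+\infty$. Since $\alpha>0$, the right side of (16) is $+\infty$ as well.

Now suppose that $g$ is finite on $[0,1[$. Then $g$ is Lipschitz on $[0,\lambda_\alpha]$. Set
$$t(s)=1-m(s)/m(\alpha)\qquad(s\le\alpha).\tag{17}$$
We have $t=1$ on $]-\infty,0[$. On $[0,\alpha]$, the function $t$ decreases strictly from $\lambda_\alpha$ to $0$, and $-t'(s)=t(s-1)-t(s)$ by (15). The substitution $\tau=t(s)$ gives
$$\begin{aligned}g(\lambda_\alpha)&=\int_0^\alpha\big(t(s-1)-t(s)\big)\,g_+'(t(s))\,ds\\&=\int_0^1\sum_{\substack{i\in\{0,1,\ldots\}\\u+i<\alpha}}\big(t(u+i-1)-t(u+i)\big)\,g_+'(t(u+i))\,du.\end{aligned}\tag{18}$$
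For $u\in\,]0,1[$, the sum has $k=j+1$ terms if $u<\theta$, and $k=j$ terms otherwise. It is the Riemann sum for the nodes $t(u+k-1)<\cdots<t(u)<t(u-1)=1$. By (14), it is at most $F_{k+1}(x,0)$; this is trivial when $k=0$. Integrating over $u$ proves (16). ■

**Theorem 3.3** *Let $n\in\{2,3,\ldots\}$ and $\alpha,\beta\ge0$. Then the following are equivalent.*

(i) *$\alpha+\beta\le n-2$.*

(ii) *For every normalized $f\in\Gamma(X)$ and every $(x,x^*)\in X\times X^*$,*
$$f(\lambda_\alpha x)+f^*(\lambda_\beta x^*)\le F_{\partial f,n}(x,x^*).\tag{19}$$

*Proof.* "(i)⇒(ii)": If $n=2$, then (19) says that $F_2\ge0$. Let $n\ge3$. The left side of (19) is nondecreasing in $\beta$, so we may assume that $\alpha+\beta=n-2$. Write $\alpha=j+\theta$ and $\beta=k+(1-\theta)$, where $\theta\in[0,1]$ and $j,k$ are nonnegative integers with $j+k=n-3$. Proposition 3.2 applied to $f^*$, together with Proposition 2.3(iii), gives
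$$f^*(\lambda_\beta x^*)\le(1-\theta)F_{k+2}(0,x^*)+\theta F_{k+1}(0,x^*).$$
Adding (16), we see that the left side of (19) is at most
$$(1-\theta)\big(F_{j+1}(x,0)+F_{k+2}(0,x^*)\big)+\theta\big(F_{j+2}(x,0)+F_{k+1}(0,x^*)\big).$$
In each bracket the orders add up to $n$. Hence each bracket is at most $F_n(x,x^*)$, by (9) with $(a,a^*)=(0,0)$.

"(ii)⇒(i)": This is Example 4.2 below. ■

**Corollary 3.4** *Let $n\in\{2,3,\ldots\}$, $\varepsilon=\varepsilon_n$, and $(z,z^*)\in\operatorname{gra}\partial f$. Then for every $(x,x^*)\in X\times X^*$,*
$$\begin{aligned}f\big((1-\varepsilon)x+\varepsilon z\big)&+f^*\big((1-\varepsilon)x^*+\varepsilon z^*\big)+\varepsilon\big(\langle x-z,z^*\rangle+\langle z,x^*-z^*\rangle\big)\\&\le F_n(x,x^*)\le f(x)+f^*(x^*).\end{aligned}\tag{20}$$
*No number $\varepsilon\in[0,\varepsilon_n[$ has this property for all $f\in\Gamma(X)$ and all $(z,z^*)\in\operatorname{gra}\partial f$.*

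*Proof.* Combine Theorem 3.3 for $\alpha=\beta=n/2-1$ with Remark 2.4. ■

**Remark 3.5** Letting $n\to+\infty$ in (20) and using lower semicontinuity, we recover the limit in (4), which was not used in the proof. Some values of the optimal constant are
$$\varepsilon_2=1,\qquad\varepsilon_3=e^{-1/2},\qquad\varepsilon_4=e^{-1},\qquad\varepsilon_6=(e^2-e)^{-1}.$$
Thus, for normalized $f$, the function $F_3$ already controls $f\oplus f^*$ up to a universal dilation. The original Fitzpatrick function $F_2$ does not.

**Corollary 3.6** *Let $(x,x^*)$ and $(y,y^*)$ belong to $\operatorname{gra}\partial f$ and let $n\in\{1,2,\ldots\}$. Then*
$$0\le E_n(x,y^*)\le\frac{\langle x-y,x^*-y^*\rangle}{m(n-1)}.\tag{21}$$

*Proof.* By Remark 2.4, we may assume that $f$ is normalized and $(y,y^*)=(0,0)$. Then (16) and the subgradient inequality give $E_n(x,0)\le f(x)-f(\lambda_{n-1}x)\le(1-\lambda_{n-1})\langle x,x^*\rangle$. ■

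## 4 Extremal examples

We bound $F_n$ from above by choosing a suitable comparison function $w$ in (10). This is a discrete form of the calibration method of the calculus of variations.

**Example 4.1 (one branch)** Let $\alpha\ge0$. There are convex functions $g,w\colon\mathbb R\to[0,+\infty[$ that vanish on $]-\infty,0]$ and satisfy
$$G_w\le1\text{ on }\operatorname{gra}\partial g\qquad\text{and}\qquad g(\lambda_\alpha)=w(1)+\alpha.\tag{22}$$

*Proof.* Let $t$ be as in (17). Set $\kappa=t(\alpha-1)>0$ and $q(s)=m(\alpha-s)/\kappa$ for $s\ge0$. Then $q$ is nonincreasing, $q(\alpha)=1/\kappa$, and $q=0$ on $]\alpha,+\infty[$. Apart from finitely many $s\in[0,\alpha]$, (15) gives
$$t'(s)=t(s)-t(s-1)\qquad\text{and}\qquad q'(s)=q(s+1)-q(s).\tag{23}$$
Define nondecreasing functions $\gamma$ and $\omega$ on $\mathbb R$ by the following table.

| $\xi$ | $\xi<0$ | $\xi=t(s)$, $0\le s\le\alpha$ | $\lambda_\alpha<\xi<1$ | $\xi\ge1$ |
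|---|---|---|---|---|
| $\gamma(\xi)$ | $0$ | $q(s)$ | $q(0)$ | $q(0)$ |
| $\omega(\xi)$ | $0$ | $q(s+1)$ | $q(1)$ | $q(0)$ |

Put $g(\xi)=\int_0^\xi\gamma$ and $w(\xi)=\int_0^\xi\omega$. Note that $w=0$ on $]-\infty,\kappa]$. For $s\in[0,\alpha]$,
$$q(s+1)\in\partial w(t(s))\qquad\text{and}\qquad q(s)\in\partial w(t(s-1)).\tag{24}$$
When $s<1$, the second relation holds because $t(s-1)=1$ and $\partial w(1)=[q(1),q(0)]$.

At each point of $[0,q(0)]$, the function $w^*$ has a subgradient in $[0,1]$. Hence $K(s)=G_w(t(s),q(s))$ is Lipschitz on $[0,\alpha]$. By (24) and (23), almost everywhere
$$K'(s)=\big(q(s+1)-q(s)\big)t'(s)+\big(t(s-1)-t(s)\big)q'(s)=0.$$
By (24) again,
$$K(s)=q(s)\big(t(s-1)-t(s)\big)+w(t(s))-w(t(s-1)).\tag{25}$$
In particular, $K(\alpha)=1$. Therefore $K\equiv1$.

The graph of $\partial g$ has four pieces. On the ray $]-\infty,0]\times\{0\}$, we have $G_w=0$. On the arc $\{(t(s),q(s))\mid0\le s\le\alpha\}$, we have $G_w=1$. On the segment $\{0\}\times[0,q(\alpha)]$, the function $G_w$ is convex, with end values $0$ and $1$. On the ray $[\lambda_\alpha,+\infty[\times\{q(0)\}$, it starts at $1$ and is nonincreasing, since $\omega\le q(0)$. Thus $G_w\le1$ on $\operatorname{gra}\partial g$.

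Finally, integrating (25) over $[0,\alpha]$ and using (23), we obtain
$$\alpha=g(\lambda_\alpha)+\int_{\alpha-1}^\alpha w(t(s))\,ds-\int_{-1}^0w(t(s))\,ds=g(\lambda_\alpha)+0-w(1).\qquad■$$

We now join two such branches so that every chain loses one unit in passing from one to the other.

**Example 4.2 (two branches)** Let $n\in\{2,3,\ldots\}$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta>n-2$. Then (19) fails for some normalized $f\in\Gamma(X)$ and some $(x,x^*)$.

*Proof.* Assume first that $X=\mathbb R$. Let $(g_\alpha,w_\alpha)$ and $(g_\beta,w_\beta)$ be the pairs given by Example 4.1 for $\alpha$ and $\beta$, and let $L>0$. Denote by $\hat g_\alpha,\hat w_\alpha,\hat g_\beta,\hat w_\beta$ their compositions with $\xi\mapsto(\xi-1)/L$. These four functions vanish on $]-\infty,1]$. The inequality in (22) is preserved by this change of variable. Define
$$\varphi(\xi)=\begin{cases}\hat g_\alpha(\xi),&\text{if }\xi\ge0;\\ \hat g_\beta^*(-\xi),&\text{if }\xi\le0,\end{cases}\qquad\text{so that}\qquad\varphi^*(\xi^*)=\begin{cases}\hat g_\alpha^*(\xi^*),&\text{if }\xi^*\ge0;\\ \hat g_\beta(-\xi^*),&\text{if }\xi^*\le0.\end{cases}$$
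Define $\psi$ in the same way from $\hat w_\alpha$ and $\hat w_\beta$. Both $\varphi$ and $\psi$ are normalized members of $\Gamma(\mathbb R)$.

The graph of $\partial\varphi$ lies in the closed first and third quadrants. In the first, $G_\varphi=G_{\hat g_\alpha}$ and $G_\psi=G_{\hat w_\alpha}$. In the third, $G_\varphi(\xi,\xi^*)=G_{\hat g_\beta}(-\xi^*,-\xi)$ and $G_\psi(\xi,\xi^*)=G_{\hat w_\beta}(-\xi^*,-\xi)$. Hence $G_\psi\le1$ on $\operatorname{gra}\partial\varphi$. Call a point $(\xi,\xi^*)$ of this graph *central* if $\xi<1$ and $\xi^*>-1$. A central point lies in $[0,1[\times\{0\}$ or in $\{0\}\times\,]-1,0]$, and $G_\psi$ vanishes there.

Set $(x,x^*)=(1+L,-1-L)$ and take a chain of $n-1$ points in $\operatorname{gra}\partial\varphi$. We claim that
$$\sum_{i=1}^{n-1}G_\psi(a_i,a_i^*)-\sum_{i=0}^{n-1}G_\psi(a_{i+1},a_i^*)\le n-2.\tag{26}$$
This is clear if the chain has a central point. Otherwise, let $i\in\{0,\ldots,n-1\}$ be the largest index with $a_i^*\le-1$; it exists because $a_0^*=x^*$. Either $a_{i+1}=x$, or $a_{i+1}^*>-1$ and $(a_{i+1},a_{i+1}^*)$ is not central. In both cases $a_{i+1}\ge1$. Since $\psi,\psi^*\ge0$, we get $G_\psi(a_{i+1},a_i^*)\ge-a_{i+1}a_i^*\ge1$, and (26) follows.

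By (10), (26), and (22),
$$F_{\partial\varphi,n}(x,x^*)\le w_\alpha(1)+w_\beta(1)+n-2=g_\alpha(\lambda_\alpha)+g_\beta(\lambda_\beta)-(\alpha+\beta-n+2).$$
On the other hand, as $L\to+\infty$,
$$\varphi(\lambda_\alpha x)+\varphi^*(\lambda_\beta x^*)=g_\alpha\Big(\lambda_\alpha-\frac{1-\lambda_\alpha}L\Big)+g_\beta\Big(\lambda_\beta-\frac{1-\lambda_\beta}L\Big)\to g_\alpha(\lambda_\alpha)+g_\beta(\lambda_\beta).$$
So (19) fails for $\varphi$ when $L$ is large.

For general $X$, choose $(u,u^*)\in X\times X^*$ with $\langle u,u^*\rangle=1$, and set $f=\varphi\circ u^*$. Then $f^*(\xi^*u^*)=\varphi^*(\xi^*)$ and $\partial f(a)=\partial\varphi(\langle a,u^*\rangle)u^*$. Hence $F_{\partial f,n}(\xi u,\xi^*u^*)=F_{\partial\varphi,n}(\xi,\xi^*)$, and (19) fails for $f$. ■

**Remark 4.3** The constant in (21) is attained. Take $g$ and $w$ from Example 4.1 with $\alpha=n-1$. By (10) and (22),
$$F_{\partial g,n}(1,0)\le w(1)+n-1=g(\lambda_{n-1})=g(1)-q(0)/m(n-1).$$
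Thus equality holds on the right of (21) for $f=g$, $(x,x^*)=(1,q(0))$, and $(y,y^*)=(0,0)$.

## 5 The conjugates and Attouch–Wets convergence

We equip product spaces with the maximum norm. For two functions $H_1,H_2$ and $\rho>0$, let $\operatorname{haus}_\rho(H_1,H_2)$ be the supremum of the distances from the points of norm at most $\rho$ in either epigraph to the other epigraph. *Attouch–Wets convergence* [2] of $H_n$ to $H$ means that $\operatorname{haus}_\rho(H_n,H)\to0$ for every $\rho>0$.

**Theorem 5.1** *Suppose that $f$ is normalized. Let $n\in\{3,4,\ldots\}$ and set $\lambda=1-\varepsilon_n$. Then for every $(x^*,x^{**})\in X^*\times X^{**}$,*
$$f^*(\lambda x^*)+f^{**}(\lambda x^{**})\le F_n^*(\lambda x^*,\lambda x^{**})\le f^*(x^*)+f^{**}(x^{**}),\tag{27}$$
*and the middle term converges to the right side as $n\to+\infty$. Moreover, for every $\rho>0$,*
$$\operatorname{haus}_\rho(F_n,f\oplus f^*)\le\rho\varepsilon_n\qquad\text{and}\qquad\operatorname{haus}_\rho(F_n^*,f^*\oplus f^{**})\le\rho\varepsilon_n.\tag{28}$$
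*For arbitrary $f\in\Gamma(X)$ and fixed $\rho$, both distances are $O(1/n)$.*

*Proof.* Conjugating $(f\oplus f^*)(\lambda\,\cdot)\le F_n\le f\oplus f^*$ gives (27). The limit follows from the lower semicontinuity of $f^*\oplus f^{**}$.

The epigraph of $F_n$ contains that of $f\oplus f^*$. Conversely, if $(x,x^*,r)\in\operatorname{epi}F_n$, then $(\lambda x,\lambda x^*,r)\in\operatorname{epi}(f\oplus f^*)$. This proves the first inequality in (28). The second follows from (27) in the same way.

Finally, (12) acts on the epigraphs of functions, and on those of their conjugates, by fixed affine homeomorphisms. This reduces the general case to the normalized one. ■

We next consider the pointwise limit $h$ of Fact 1.2.

**Proposition 5.2** *Let $(x,x^*)$ and $(y,y^*)$ belong to $\operatorname{gra}\partial f$ and let $n\in\{3,4,\ldots\}$. Then*
$$0\le F_n^*(y^*,x)-f^*(y^*)-f(x)\le\frac{\langle x-y,x^*-y^*\rangle}{m(n-3)}.\tag{29}$$
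*In particular, $h=f^*\oplus f$ on $\operatorname{ran}\partial f\times\operatorname{dom}\partial f$.*

*Proof.* The first inequality is part of Fact 1.2. Two applications of (9) show that for every $(u,u^*)\in X\times X^*$,
$$F_n(u,u^*)\ge\langle u-y,y^*\rangle+F_{n-2}(y,x^*)+\langle x,u^*-x^*\rangle.$$
Hence
$$F_n^*(y^*,x)\le\langle x,x^*\rangle+\langle y,y^*\rangle-F_{n-2}(y,x^*)=f^*(y^*)+f(x)+E_{n-2}(y,x^*).$$
Now apply (21). ■

The contraction in (27) is needed for convergence at every point.

**Example 5.3 (entropy)** Let $X=\mathbb R$, and let $f(\xi)=\xi\ln\xi-\xi$ for $\xi>0$, with $f(0)=0$ and $f=+\infty$ on $]-\infty,0[$. Then for every $\xi^*\in\mathbb R$, we have $h(\xi^*,0)=+\infty$, whereas $f^*(\xi^*)+f(0)=e^{\xi^*}$.

*Proof.* For $a,b>0$, we have $G_f(b,\ln a)=f(b)+a-b\ln a\ge-1+b\ln(1/a)$. So if $a\to0$ and $G_f(b,\ln a)$ stays bounded, then $b\to0$.

Fix $n$, and suppose that $E_n(1,\ln a_0)$ stays bounded along some sequence $a_0\to0$. By (11), there are chains along which all terms $G_f(a_{i+1},\ln a_i)$ stay bounded. By induction on $i$, we obtain $a_n\to0$, contradicting $a_n=1$. Thus $F_n(1,\ln a_0)=-1+a_0-E_n(1,\ln a_0)\to-\infty$ as $a_0\to0$. Since $F_n^*(\xi^*,0)\ge\xi^*-F_n(1,\ln a_0)$, the claim follows. ■

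## 6 The exact rate of convergence

In this section, $(y,y^*)$ and $(x,x^*)$ are fixed points of $\operatorname{gra}\partial f$.

**Definition 6.1** *The* intrinsic distance *between $(y,y^*)$ and $(x,x^*)$ is*
$$d=\inf\sum_{i=0}^{k-1}\sqrt{\langle b_{i+1}-b_i,b_{i+1}^*-b_i^*\rangle},\tag{30}$$
*where the infimum runs over all finite sequences $(b_0,b_0^*)=(y,y^*),\ldots,(b_k,b_k^*)=(x,x^*)$ in $\operatorname{gra}\partial f$.*

This defines a pseudometric on $\operatorname{gra}\partial f$. In smooth settings, laws of the form $d^2/(2n)$ are known for stepwise thermodynamic processes [15] and discrete geodesics [17], and related asymptotics occur in polygonal approximation [14]. Theorem 6.4 adapts this principle to $F_n$. The two theorems preceding it assume no smoothness.

**Theorem 6.2** *For every $f\in\Gamma(X)$,*
$$\limsup_{n\to+\infty}\,nE_n(x,y^*)\le\tfrac12d^2.\tag{31}$$

*Proof.* Take a sequence as in (30). Choose numbers $\sigma_i$ strictly larger than the corresponding square roots, and set $\sigma=\sum_i\sigma_i$ and $n_i=\lfloor n\sigma_i/\sigma\rfloor$. For large $n$, (4), (9), and (21) give
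$$E_n(x,y^*)\le\sum_{i=0}^{k-1}E_{n_i}(b_{i+1},b_i^*)\le\sum_{i=0}^{k-1}\frac{\sigma_i^2}{m(n_i-1)}.$$
By (15), $n/m(n_i-1)\to\sigma/(2\sigma_i)$. So the left side of (31) is at most $\sigma^2/2$, and $\sigma$ can be taken arbitrarily close to $d$. ■

For the lower bounds, use (11) to choose, for each $n$, points $(a_0,a_0^*)=(y,y^*),\ldots,(a_n,a_n^*)=(x,x^*)$ of $\operatorname{gra}\partial f$ such that
$$\sum_{i=0}^{n-1}D_i\le E_n(x,y^*)+n^{-2},\qquad\text{where }D_i=G_f(a_{i+1},a_i^*).\tag{32}$$
The right side tends to $0$ by (21). The Cauchy–Schwarz inequality gives
$$\sum_{i=0}^{n-1}\sqrt{2D_i}\le\sqrt{2nE_n(x,y^*)+2/n}.\tag{33}$$

**Theorem 6.3** *Suppose that $X=\mathbb R$, and let $f''$ denote the almost everywhere defined derivative of $f_+'$. Then $d=\big|\int_y^x\sqrt{f''}\big|$ and $nE_n(x,y^*)\to\frac12d^2$.*

*Proof.* The case $x=y$ is trivial, and by reflection we may assume that $y<x$. Set $I=\int_y^x\sqrt{f''}$. Let $\tau\in\,]y,x[$ be a point at which $f_+'$ is differentiable. Points $(b,b^*)$ of $\operatorname{gra}\partial f$ then satisfy $b^*=f_+'(\tau)+f''(\tau)(b-\tau)+o(|b-\tau|)$ as $b\to\tau$. Hence, for points $(a,a^*)$ and $(b,b^*)$ of the graph with $a\le\tau<b$ and $b-a\to0$,
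$$\frac{b^*-a^*}{b-a}\to f''(\tau)\qquad\text{and}\qquad\frac{2G_f(b,a^*)}{(b-a)^2}=\frac2{(b-a)^2}\int_a^b(f_+'-a^*)\to f''(\tau).\tag{34}$$

In (30), let $b_0,\ldots,b_k$ be equally spaced. Let $u_k$ be the step function equal to $\sqrt{(b_{i+1}^*-b_i^*)/(b_{i+1}-b_i)}$ on $[b_i,b_{i+1}[$. Then $\int_y^xu_k^2=x^*-y^*$, so the $u_k$ are uniformly integrable. By (34), $u_k\to\sqrt{f''}$ almost everywhere. Thus $d\le\int_y^xu_k\to I$.

Now consider the points in (32). For $\tau\in\,]y,x[$, let $i$ be the first index with $a_{i+1}>\tau$, so that $a_i\le\tau<a_{i+1}$. Put $v_n(\tau)=\sqrt{2D_i}/(a_{i+1}-a_i)$. Then $\int_y^xv_n\le\sum_i\sqrt{2D_i}$.

Suppose that $f''(\tau)>0$, and let $\eta>0$ be small. If $a_{i+1}>\tau+\eta$ or $a_i<\tau-\eta$, then $D_i$ is at least
$$\int_\tau^{\tau+\eta}\big(f_+'-f_+'(\tau)\big)\qquad\text{or}\qquad\int_{\tau-\eta}^\tau\big(f_+'-f_+'(\tau-\eta)\big),$$
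respectively. Both numbers are positive and independent of $n$, while $D_i\to0$. Therefore $a_{i+1}-a_i\to0$, and $v_n(\tau)\to\sqrt{f''(\tau)}$ by (34).

Fatou's lemma and (33) now give $\liminf nE_n(x,y^*)\ge I^2/2$. Together with $d\le I$ and (31), this proves both assertions. ■

Suppose next that $U=\operatorname{dom}\partial f$ is open and convex, and that $f$ is twice continuously Fréchet differentiable on $U$. Set $\|v\|_a=\sqrt{f''(a)(v,v)}$, and write $d(a,b)$ for the intrinsic distance between $(a,f'(a))$ and $(b,f'(b))$. If $a$ and $b=a+v$ lie in $U$, then
$$\langle v,f'(b)-f'(a)\rangle=\int_0^1\|v\|_{a+\tau v}^2\,d\tau\qquad\text{and}\qquad G_f(b,f'(a))=\int_0^1(1-\tau)\|v\|_{a+\tau v}^2\,d\tau.$$
By the first identity, the Cauchy–Schwarz inequality, and subdivision, $d(a,b)$ is the infimum of the lengths, in the Hessian metric, of polygonal paths from $a$ to $b$ in $U$.

**Theorem 6.4** *In this setting, assume that for every $\eta\in\,]0,1[$ there exists $r>0$ such that*
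$$\left.\begin{array}{c}a\in U,\ \ d(y,a)<d(y,x)\\ v\in X,\ \ \|v\|_a\le r\end{array}\right\}\ \Rightarrow\ a+v\in U\ \text{ and }\ \big|\,\|v\|_{a+v}^2-\|v\|_a^2\,\big|\le\eta\|v\|_a^2.\tag{35}$$
*Then $nE_n(x,y^*)\to\frac12d(y,x)^2$.*

*Proof.* In view of (31), we may assume that $d(y,x)>0$. Fix $\eta$ and $r$. For $a$ and $v$ as in (35), apply (35) to $\tau v$ with $\tau\in[0,1]$. The two integral identities then give
$$2G_f(a+v,f'(a))\ge(1-\eta)\|v\|_a^2\qquad\text{and}\qquad d(a,a+v)^2\le(1+\eta)\|v\|_a^2.\tag{36}$$
Take $n$ so large that the right side of (32) is less than $(1-\eta)r^2/2$. Let $k$ be the first index with $d(y,a_k)\ge d(y,x)$.

For $i<k$, the step $v=a_{i+1}-a_i$ satisfies $\|v\|_{a_i}\le r$. Otherwise, convexity and (36) would yield
$$D_i\ge G_f\big(a_i+rv/\|v\|_{a_i},a_i^*\big)\ge(1-\eta)r^2/2.$$
So (36) applies to each of these steps, and
$$d(y,x)\le\sum_{i<k}d(a_i,a_{i+1})\le\sqrt{\tfrac{1+\eta}{1-\eta}}\,\sum_{i<k}\sqrt{2D_i}.$$
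Now use (33), let $n\to+\infty$ and then $\eta\downarrow0$, and recall (31). ■

**Remark 6.5** We close with three comments.

(i) Condition (35) holds if $X$ is finite-dimensional, $f''$ is positive definite on $U$, and $(U,d)$ is complete, because closed balls are then compact by the Hopf–Rinow theorem. It also holds if $U=X$ is a Hilbert space, $f$ is strongly convex, and $f''$ is uniformly continuous on bounded sets.

(ii) For the entropy of Example 5.3, a closed form of $F_n$ with $n\ge3$ was not found in [3, Remark 4.3]. Theorem 6.3 supplies the expansion
$$F_n(\xi,\xi^*)=\xi\ln\xi-\xi+e^{\xi^*}-\frac2n\big(\sqrt\xi-e^{\xi^*/2}\big)^2+o\Big(\frac1n\Big)\qquad(\xi>0,\ \xi^*\in\mathbb R).$$

(iii) The estimates (20), (21), and (31) hold for every $f\in\Gamma(X)$. Outside the settings of Theorems 6.3 and 6.4, we claim neither that $\lim nE_n(x,y^*)$ exists nor that (31) is an equality.
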